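\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{A Telescoping Proof of Universal Convergence for the LZ78 Sequential Probability Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LZMidi music generator of Ding et al.\ is supported by a convergence theorem: an LZ78 sequential probability assignment (SPA) trained on independent sequences of a fixed length converges to their law, almost surely in relative entropy. The existing proof shows, node by node, that the LZ78 tree learns the conditional distributions of the source. We give a shorter proof that omits this step. The count ratios along a path of the tree telescope, so the model gives each sequence at least its empirical frequency, up to a vanishing error. This lower bound and the strong law of large numbers imply the theorem. The proof covers every source and every node predictor allowed in the original result. For the Dirichlet predictor, the same calculation gives a deterministic finite-sample bound.
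\end{abstract}

\section{Introduction}

The LZ78 compression algorithm \cite{lz78} stores the phrases of its input in a prefix tree. Placing a predictor at each node turns this tree into a sequential probability assignment (SPA) \cite{sagan}, which is cheap to train and to sample from. Ding, Gorle, Bhattacharya, Hasteer, Sagan and Weissman \cite{lzmidi} use such a model to generate symbolic music. They justify it by proving that it converges to the law of its training sequences as their number grows.

The present work gives a simpler proof of that theorem. We never estimate a conditional probability of the source. Instead, we bound the model probability of a whole sequence from below by one ratio: the number of phrases equal to that sequence, divided by the number of all phrases. The only outside facts used are the strong law of large numbers for indicator variables and the nonnegativity of relative entropy.

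\section{Related Work}

\subsection{Convergence of the LZ78-SPA}

The theorem is due to \cite{lzmidi}, where it appears as Theorem~III.1 for the Dirichlet predictor and as Theorem~A.4 for general node predictors. It is restated in \cite[Theorem~4.5]{tradeoffs}, with a proof sketch that takes the same node-by-node route. We know of no other approach to it. We borrow one observation from \cite{lzmidi}: since the tree has bounded depth, the parser returns to the root inside a training sequence only a bounded number of times.

\subsection{LZ78 as a Probability Model}

The reading of LZ78 as a probability model goes back to Langdon \cite{langdon}. It was used for gambling by Feder \cite{feder} and for prediction by Feder, Merhav and Gutman \cite{fmg}. The telescoping of count ratios along a phrase is a classical device in this line of work. There it computes the code length of a phrase under one particular predictor; see also \cite[Section~III-C]{sagan}. Our contribution is to apply it, as an inequality, to a whole test sequence, where it replaces the analysis of individual nodes.

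\subsection{Compression for Music Generation}

Earlier musical uses of universal prediction include \cite{assayag,begleiter}. More recently, Mishan and Zamir \cite{mishan} study how to control the tendency of LZ78 generators to copy their training data. Appendix~\ref{app:finite} quantifies a limiting form of this copying.

\section{Theoretical Background}

Let $\X$ be an alphabet of finite size $A$, and fix $n\ge1$. Each node of the LZ78 tree keeps a record $s^k=(s_1,\dots,s_k)$ of the symbols read there during training. It predicts the next symbol with a probability distribution $q(\cdot\mid s^k)$. Appendix~\ref{app:model} specifies the model in full. Writing $N(a\mid s^k)$ for the number of occurrences of $a$ in $s^k$, the assumption of \cite[Theorem~A.4]{lzmidi} is that
\begin{equation}\label{eq:hyp}
q(a\mid s^k)-\frac{N(a\mid s^k)}{k}\longrightarrow0
\quad\text{as } k\to\infty,
\end{equation}
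for each $a\in\X$ and each infinite sequence $s$. No uniformity in $s$ is assumed. The Dirichlet predictor of LZMidi,
\begin{equation}\label{eq:dir}
q(a\mid s^k)=\frac{N(a\mid s^k)+\gamma}{k+\gamma A},\qquad\gamma>0,
\end{equation}
satisfies \eqref{eq:hyp}, since the difference there is at most $\gamma A/k$ in absolute value. The following statement therefore contains both forms of the theorem.

\begin{theorem}[Universal convergence \cite{lzmidi}]\label{thm:main}
Let $P$ be any distribution on $\X^n$, and let $q$ satisfy \eqref{eq:hyp}. Let $Q^m$ be the distribution on $\X^n$ given by the LZ78-SPA with node predictor $q$, trained on the first $m$ of the i.i.d.\ sequences $X^{(1)},X^{(2)},\ldots\sim P$. Then
\[
D(P\,\|\,Q^m)\xrightarrow[m\to\infty]{\text{a.s.}}0 .
\]
\end{theorem}

\emph{Proof Sketch.} Fix $y$ with $P(y)>0$, and let $v_t$ count the phrases that begin with the first $t$ symbols of $y$. Up to a vanishing error, $Q^m(y)$ is at least
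\[
\frac{v_1}{v_0}\cdot\frac{v_2}{v_1}\cdots\frac{v_n}{v_{n-1}}=\frac{v_n}{v_0}.
\]
All but boundedly many training sequences are parsed as a single phrase, so $v_n/v_0\to P(y)$. A lower bound on $Q^m$ is an upper bound on $D(P\|Q^m)$, and the theorem follows.

Appendix~\ref{app:proof} gives the complete proof.

\begin{remark}
The argument is deterministic once the empirical distribution of the training sequences is known to converge to $P$. It thus applies unchanged when these sequences form a stationary ergodic process with marginal $P$.
\end{remark}

\section{Comparison with the Baseline Proof}

The core of the proof in \cite{lzmidi} is its Fact~A.5, with Corollaries~A.6 and~A.7: at each context of positive probability, the node predictor converges to the conditional law of the source. Reaching the theorem this way takes four steps.
\begin{enumerate}
\item Identify the node in use at each position, by showing that a prefix lies in the tree once it has occurred often enough.
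\item Bound the visits to that node from above and below, separating visits made from the start of a sequence from visits made after a return to the root.
\item Do the same for the count of each symbol at the node.
\item Apply the law of large numbers to every prefix, take limits of the ratios, and reassemble $P$ from its conditional laws.
\end{enumerate}

In our proof the counts at intermediate nodes cancel before their limits are needed, so steps 2--4 disappear. Only $v_0$ and $v_n$ remain, and these can be read off the training set. In particular, a phrase of length $n$ must be an entire training sequence, so returns to the root cannot add to $v_n$. Step 1 reduces to the fact that a phrase is a node.

\section{Conclusion}

Universal convergence of the LZ78-SPA follows from a count of phrases and one telescoping product. The proof also shows the reason for convergence: at fixed length $n$, the model approaches the histogram of its training set. Like the original proof, it concerns the regime in which whole sequences recur. It does not explain the quality of the samples when most possible sequences have never been seen.

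\onecolumn
\appendix

\subsection{The LZ78-Based Sequential Probability Assignment}
\label{app:model}

This is the model analyzed in \cite[Appendix~B]{lzmidi}. We write $y^t$ for the first $t$ symbols of a string $y$, so $y^0$ is the empty string.

\subsubsection*{Training Procedure}
The tree is a set of strings, called nodes, that is closed under taking prefixes. At first its only node is the empty string, the root. The training sequences are split into \emph{phrases}, one sequence after another, each from left to right and starting with a fresh phrase. A phrase ends as soon as it is not a node, in which case it is added to the tree, or when its training sequence runs out. Thus every completed phrase is a node. Phrases are counted with multiplicity. For example, four successive copies of $010$ are parsed as
\[
0\,|\,1\,|\,0,\qquad 01\,|\,0,\qquad 010,\qquad 010,
\]
which gives seven phrases.

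The \emph{record} $S_m(w)$ of a node $w$ lists, in order, the symbol that follows $w$ in each phrase of the first $m$ training sequences that has $w$ as a proper prefix. Further training only appends symbols to a record.

\subsubsection*{Probability Assignment}
To evaluate $y\in\X^n$, start at the root. At a node $w$, give the next symbol $a$ the probability $q(a\mid S_m(w))$. Then move to $wa$ if it is a node, and to the root otherwise. The product of these $n$ probabilities defines the distribution $Q^m$ on $\X^n$. If $y$ is itself a node, then so are its prefixes, and
\begin{equation}\label{eq:path}
Q^m(y)=\prod_{t=1}^n q\bigl(y_t\mid S_m(y^{t-1})\bigr).
\end{equation}

\subsection{Proof of the Theorem}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $y\in\X^n$ with $P(y)>0$. Among the first $m$ training sequences, let $C_m(y)$ be the number equal to $y$. Among their phrases, let $v_t$ be the number that begin with $y^t$, for $0\le t\le n$.

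\emph{Counting.}
Call a boundary between two phrases of the same training sequence a \emph{cut}. The phrase that ends at a cut is a new node of length less than $n$. Hence there are at most $K=\sum_{j=1}^{n-1}A^j$ cuts, whatever the value of $m$. Since $v_0$ counts all phrases and $v_n$ counts the uncut copies of $y$,
\begin{equation}\label{eq:count}
m\le v_0\le m+K,\qquad C_m(y)-K\le v_n\le C_m(y).
\end{equation}
By the strong law of large numbers, $C_m(y)/m\to P(y)$ almost surely, and we work on this event. Then $v_n/v_0\to P(y)$ and $v_n\to\infty$. In particular, for large $m$ the string $y$ is a phrase, and so a node.

\emph{Telescoping.}
For $1\le t\le n$, the record $S_m(y^{t-1})$ contains $y_t$ exactly $v_t$ times, and its length $\ell_t$ satisfies $v_n\le\ell_t\le v_{t-1}$. As $m$ grows, this record therefore runs through ever longer prefixes of one infinite sequence, to which \eqref{eq:hyp} applies. By \eqref{eq:path}, and because the $n$ ratios $v_t/\ell_t$ lie in $[0,1]$,
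\[
Q^m(y)=\prod_{t=1}^n\frac{v_t}{\ell_t}+o(1)
\;\ge\;\prod_{t=1}^n\frac{v_t}{v_{t-1}}+o(1)
=\frac{v_n}{v_0}+o(1)
=P(y)+o(1).
\]

Almost surely this holds for all of the finitely many $y$ with $P(y)>0$, and then
\[
0\le D(P\,\|\,Q^m)=\sum_{y:\,P(y)>0}P(y)\log\frac{P(y)}{Q^m(y)}\le o(1).\qedhere
\]
\end{proof}

\subsection{A Finite-Sample Bound}
\label{app:finite}

The following supplement is not needed for Theorem~\ref{thm:main}. It makes the error in the telescoping step explicit for the predictor used by LZMidi.

\begin{proposition}
For the Dirichlet predictor \eqref{eq:dir}, any $m\ge1$ training sequences, and every $y\in\X^n$,
\[
Q^m(y)\ge\frac{C_m(y)}{m}-\frac{2K+n\gamma A}{m}.
\]
\end{proposition}

\begin{proof}
Define $v_t$ and $\ell_t$ as above; the bounds \eqref{eq:count} hold for every $y$. Put $g=\gamma A$ and $u_t=v_t-tg$, so that $u_0\ge u_1\ge\dots\ge u_n$. We claim that $Q^m(y)\ge u_n/u_0$. This is trivial if $u_n\le0$. Otherwise $y$ is a node, every $u_t$ is positive, and the $t$th factor of \eqref{eq:path} is
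\[
\frac{v_t+\gamma}{\ell_t+g}\ge\frac{v_t}{v_{t-1}+g}=\frac{u_t+tg}{u_{t-1}+tg}\ge\frac{u_t}{u_{t-1}}.
\]
Multiplying over $t$ proves the claim. By \eqref{eq:count} and $Q^m(y)\le1$,
\[
mQ^m(y)+K\ge v_0\,Q^m(y)\ge v_n-ng\ge C_m(y)-K-ng.\qedhere
\]
\end{proof}

Summing the positive parts of $C_m(y)/m-Q^m(y)$ shows that $Q^m$ is within total variation distance $A^n(2K+n\gamma A)/m$ of the empirical distribution of the training sequences. This is $O(1/m)$ for fixed $n$, $A$ and $\gamma$, although it is vacuous at the sizes used in the experiments of \cite{lzmidi}.

\end{document}
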